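\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}

\title{The least favourable covariance matrix\\ for principal subspace inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a normal sample, the law of the top $k$ principal subspace depends on all $p$ population eigenvalues. Exact confidence balls were recently constructed under the assumption that these eigenvalues take two values with a known ratio $\rho$. We prove, at every rank $k$, that this two-level model minimizes the coverage probability among all covariance matrices whose $k$th and $(k+1)$th eigenvalues have ratio at least $\rho$. The result holds for geodesic, Procrustes, Fubini--Study and chordal balls up to an explicit radius. It has no error term and no condition on the other eigenvalues. For the first three distances there is an absolute constant $r_0>0$ such that, for all $n,p,k$ and $\rho$, every two-level confidence ball of radius at most $r_0$ and level at least $1/2$ has exactly its nominal minimum coverage over the whole class. For spiked covariance matrices, the Fubini--Study comparison holds at every radius. The proof uses reflections of the sample frame that preserve the Wishart density.
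\end{abstract}

\section{Introduction}

A confidence ball for a principal subspace requires the distribution of the distance between that subspace and its sample version. For a normal population this distribution involves every population eigenvalue, although a single eigengap is enough to define the subspace. One expects the hardest spectrum with a given gap to be the one in which all eigenvalues sit at the two ends of the gap. If this holds exactly, and not only up to constants, then one finite-sample critical value serves for every spectrum. We prove that it does, for every rank and for balls up to an explicit radius.

\subsection{Statistical setting and earlier work}

Let $X$ have $n$ independent rows distributed as $N_p(0,\varSigma)$, and let $S=X\T X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $h_1,\dots,h_p$. Fix $1\le k<p$, put $m=p-k$, and assume only that $n\ge k$. With $\sigma_1\ge\dots\ge\sigma_p>0$ denoting the eigenvalues of $\varSigma$, we work on the class
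\[
\mathscr C_\rho=\{\varSigma:\ \sigma_k\ge\rho\,\sigma_{k+1}\},\qquad \rho>1 .
\]
Let $\mathbb G(p,k)$ be the set of orthogonal projectors of rank $k$. The target is the projector $P_*$ onto the top $k$ eigenspace of $\varSigma$, and its estimate is $\widehat P=\sum_{a\le k}h_ah_a\T$. Their principal angles are $\theta_1\le\dots\le\theta_k$. We write $\Pr_\rho$ for probability in the \emph{two-level model} $\varSigma=\diag(\rho I_k,I_m)$.

Anderson \cite{And} and Tyler \cite{Tyl} developed inference on $P_*$ for fixed $\varSigma$ and $n\to\infty$. Bootstrap and Gaussian approximations in growing dimension were obtained in \cite{NSU,SF,JW}, with coverage errors that depend on the spectrum and on unspecified constants. The two-level model supplies the minimax lower bounds of \cite{CMW,VL}; see also \cite{Wah}. In that literature it is a worst case for the risk up to a constant factor. Shimizu and Wang \cite{SW} found the exact density of $\widehat P$ for any $\varSigma$ and used it to calibrate a confidence ball in the two-level model.

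Exact stochastic comparisons for Wishart matrices have mostly concerned eigenvalues, as in the work of Perlman and Olkin \cite{PO} and Matsuda \cite{Mat}. Wang and Townsend \cite{WT} gave an exact law and stochastic comparisons for the largest angle to the span of a Gaussian sketch. That is the present problem only when $n=k$, where $\widehat P$ projects onto the span of the data.

\subsection{The nuisance spectrum and our contribution}

Our aim is the identity
\begin{equation}\label{eq:goal}
\min_{\varSigma\in\mathscr C_\rho}{\Pr}_\varSigma\{d(\widehat P,P_*)\le r\}
={\Pr}_\rho\{d(\widehat P,P_*)\le r\}.
\end{equation}
Theorem~\ref{thm:main} proves it for a family of distances $d$ and an explicit range of $r$. For the geodesic distance $d=(\sum\theta_i^2)^{1/2}$, Theorem~\ref{thm:universal} draws the following consequences. All constants are absolute.
\begin{enumerate}
\item If $\rho\ge3$ or $n(\rho-1)^2\ge C_1p$, then \eqref{eq:goal} holds for all $r\le\pi/6$. The second condition is within a constant factor of the phase transition $n(\rho-1)^2=p$ of the spiked model \cite{BBP,Paul}.
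\item For arbitrary $n,p,k,\rho$, identity \eqref{eq:goal} holds whenever $r\le r_0$ and its right side is at least $1/2$.
\item If $n(1-1/\rho)^2\ge C_2(k+p/\rho)$, then for every $r$ the two sides differ by at most $\exp\{-cn(1-1/\rho)^2\}$.
\end{enumerate}
For spiked covariance matrices, Theorem~\ref{thm:spiked} removes every restriction in the Fubini--Study case and also treats the largest angle. We do not prove \eqref{eq:goal} at all radii over the whole of $\mathscr C_\rho$.

The difficulty for $k\ge2$ is that the angles are not monotone in the spectrum. Appendix~\ref{app} shows that widening the eigengap can raise a tail probability of a principal angle. We therefore follow a different random variable. First, we bound the distance by a function of the eigenvalues of $\varSigma^{-1}$ compressed to the kernel of $\widehat P$, with equality in the two-level model. Second, we use two families of reflections to bound the mean velocity of these eigenvalues as $\varSigma$ moves. Third, we join the two-level model to $\varSigma$ by a path on which the two ends of the spectrum open at matched speeds. Along this path the velocity bound has the required sign. Interpolation between covariance matrices goes back to Slepian \cite{Sle}, and bounding angles by eigenvalues of a compression is familiar from the Rayleigh--Ritz method \cite{Ovt}.

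\subsection{Comparison with the test of Shimizu and Wang}

In \cite[Section 8]{SW}, the case $p=4$, $k=2$ is treated with the statistic $2n\sum\sin^2\theta_i$ and its two-level critical value $c_{n,\rho}(\alpha)$. Validity there requires $\sigma_1=\sigma_2$ and $\sigma_3=\sigma_4$. We show that the same test has size exactly $\alpha$ over all of $\mathscr C_\rho$, as does its analogue for any $p$ and $k$, provided that
\begin{equation}\label{eq:xstar}
\frac{c_{n,\rho}(\alpha)}{2n}\le x_*:=\frac{\eta(2\rho-1)-\rho}{(\rho-1)(\rho+\eta)} .
\end{equation}
Here $\eta\in[0,1)$ depends only on $n$ and $p$:
\begin{equation}\label{eq:eta}
\eta=\exp \E_{\varSigma=I_p}\log(\lambda_p/\lambda_1)\quad(n\ge p),\qquad \eta=0\quad(n<p).
\end{equation}
For fixed $p,k,\rho,\alpha$, condition \eqref{eq:xstar} holds for all large $n$. The density in \cite{SW} depends on a subspace only through the compressions of $\varSigma^{-1}$ to it and to its complement, and this suggested our choice of variables. We do not need its series expansion.

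Section~\ref{sec:comp} contains the deterministic lemmas, and Section~\ref{sec:refl} the reflection inequality. The comparison theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:explicit} evaluates the range of radii, and Section~\ref{sec:inf} gives the tests and confidence regions.

\section{Principal Angles and Compressions}\label{sec:comp}

Matrix inequalities refer to the positive semidefinite order, and a scalar in a matrix formula stands for that multiple of the identity. Throughout,
\[
\mu=1/\rho,\qquad g=1-\mu,\qquad \varOmega=\varSigma^{-1}.
\]

\subsection{Distances on the Grassmannian}

Let $w$ be continuous on $[0,\pi/2)$ with $0<w\le1=w(0)$. Define the \emph{loss}
\[
f(\theta)=\int_0^\theta 2w(u)\tan u\,du,\qquad
\varDelta_f(P,P_*)=\sum_{i=1}^k f(\theta_i),
\]
where the $\theta_i$ are the principal angles between $P$ and $P_*$. We abbreviate $\varDelta_f(\widehat P,P_*)$ to $\varDelta_f$. The balls of four standard distances \cite{EAS} are sublevel sets of such losses.
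\begin{center}
\begin{tabular}{llll}
\toprule
Distance & Definition & $f(\theta)$ & $w(\theta)$\\
\midrule
Fubini--Study & $\arccos\prod\cos\theta_i$ & $-\log\cos^2\theta$ & $1$\\
Geodesic & $\varDelta_f^{1/2}$ & $\theta^2$ & $\theta/\tan\theta$\\
Procrustes & $\varDelta_f^{1/2}$ & $2(1-\cos\theta)$ & $\cos\theta$\\
Chordal & $\varDelta_f^{1/2}$ & $\sin^2\theta$ & $\cos^2\theta$\\
\bottomrule
\end{tabular}
\end{center}
The first three satisfy $w(\theta)\ge\cos\theta$.

\subsection{Eigenvectors of a compression}

The compression of $\varOmega$ to a subspace $\mathcal V$ is the map on $\mathcal V$ obtained by applying $\varOmega$ and projecting back to $\mathcal V$.

\begin{lemma}\label{lem:sign}
Let $y\in\mathcal V$ be an eigenvector of this compression with eigenvalue $\beta$, and let $\varPi$ project onto $\mathcal V^\perp$. If $Q=q(\varOmega)$ with $q:\mathbb R\to\mathbb R$ nonincreasing, then
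\[
y\T\varOmega\varPi Qy=y\T(\varOmega-\beta)Qy\le0 .
\]
\end{lemma}

\begin{proof}
We have $\varPi\varOmega y=(\varOmega-\beta)y$, which gives the equality. Since $y\T(\varOmega-\beta)y=0$, the common value is $y\T(\varOmega-\beta)\{q(\varOmega)-q(\beta)\}y\le0$.
\end{proof}

\subsection{A spectral upper bound for the loss}

Define $\phi$ on $(\mu,\infty)$ by
\[
\phi(\mu+g\cos^2\theta)=-f(\theta)\quad(0\le\theta<\pi/2),\qquad
\phi(\beta)=\log\frac{\beta-\mu}{g}\quad(\beta\ge1).
\]
Then $\phi$ is increasing and $C^1$, with
\begin{equation}\label{eq:phi}
(\beta-\mu)\phi'(\beta)=
\begin{cases}
w(\theta),&\beta=\mu+g\cos^2\theta,\\
1,&\beta\ge1 .
\end{cases}
\end{equation}
Let $P_*=\diag(I_k,0)$. For $P\in\mathbb G(p,k)$, let the columns of the $p\times m$ matrix $V$ be an orthonormal basis of $\ker P$, and let $C$ consist of the last $m$ rows of $V$. By the CS decomposition, the singular values of $C$ are the $\cos\theta_i$, up to adding or deleting ones. Put $B=V\T\varOmega V$.

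\begin{lemma}\label{lem:major}
Let $\varOmega=\diag(\varOmega_1,\varOmega_2)$ with $\varOmega_1\le\mu I_k$ and $\varOmega_2\ge I_m$, and suppose that $B>\mu$. Then
\begin{equation}\label{eq:C}
B-\mu\le C\T(\varOmega_2-\mu)C,\qquad C(B-\mu)^{-1}C\T\ge(\varOmega_2-\mu)^{-1},
\end{equation}
and
\begin{equation}\label{eq:F}
\varDelta_f(P,P_*)\le F:=\tr\phi(\varOmega_2)-\tr\phi(B).
\end{equation}
In the two-level model, $B=\mu+gC\T C$ and equality holds in \eqref{eq:F}.
\end{lemma}

\begin{proof}
The first inequality follows from $\varOmega_1\le\mu$. It shows that $C$ is invertible, and the second follows by inversion.

Put $e(z)=\phi(\mu+gz)-\log z$. By \eqref{eq:phi}, $e$ is nonincreasing and vanishes on $[1,\infty)$. Let $L=(\varOmega_2-\mu)/g\ge I_m$. Since $C\T LC\ge C\T C$, monotonicity of eigenvalues gives
\begin{align*}
\tr\phi(B)&\le\tr\phi(\mu+gC\T LC)=\log\det L+\log\det C\T C+\tr e(C\T LC)\\
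&\le\log\det L+\log\det C\T C+\tr e(C\T C)=\tr\phi(\varOmega_2)-\varDelta_f(P,P_*).
\end{align*}
In the two-level model $\varOmega_1=\mu I_k$ and $L=I_m$, so both steps are equalities.
\end{proof}

\section{Reflections of the Sample Frame}\label{sec:refl}

Given $S$, choose $H=(h_1,\dots,h_p)$ uniformly among the orthogonal matrices with $S=H\diag(\lambda)H\T$. When $\varSigma=I_p$, the matrix $H$ has the Haar law $[dH]$ and is independent of $\lambda$. Multiplying by the likelihood ratio, we see that in general $(H,\lambda)$ has law proportional to
\begin{equation}\label{eq:joint}
\exp\Bigl(-\frac12\sum_{c=1}^p\lambda_c\,h_c\T\varOmega h_c\Bigr)[dH]\,\nu(d\lambda),
\end{equation}
where $\nu$ does not depend on $\varSigma$. For $n\ge p$, the measure $\nu$ has density $\prod_c\lambda_c^{(n-p-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)_+$ on $(0,\infty)^p$ \cite{Mui}. For $n<p$, the same formula with $n$ and $p$ interchanged describes the nonzero eigenvalues.

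For $a\le k<b$ put
\[
\kappa_{ab}=\kappa_{ba}=\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b},
\qquad\text{so that}\qquad 1\le\kappa_{1p}\le\kappa_{ab}\le\kappa_{k,k+1}.
\]
If $k<n$, then $\nu$ contains the factor $\lambda_k-\lambda_{k+1}$, and if $k=n$, then $\kappa_{k,k+1}=1$. Hence $\E\kappa_{k,k+1}$ is finite, and it is bounded on compact sets of positive definite $\varSigma$.

\subsection{A family of symmetries}

For $J\subset\{1,\dots,p\}$, let $H_J$ consist of the columns indexed by $J$, and put $\varOmega_J=H_J\T\varOmega H_J$. Let $E_1,E_2,\dots$ be the spectral projectors of $\varOmega_J$, in increasing order of its distinct eigenvalues.

\begin{lemma}\label{lem:refl}
Fix signs $\varepsilon_1,\dots,\varepsilon_{|J|}$ and put $R=\sum_i\varepsilon_iE_i$. Replacing $H_J$ by $H_JR$ leaves unchanged both the matrix $\varOmega_J$ and the law of $(H,\lambda)$.
\end{lemma}

\begin{proof}
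We have $R\varOmega_JR=\varOmega_J$, so the exponential in \eqref{eq:joint} is unchanged. The columns outside $J$ determine the span $\mathcal V$ of $H_J$. Given these columns, $H_J$ is under Haar measure a uniform orthonormal basis of $\mathcal V$. The replacement applies to this basis the orthogonal map that equals $\varepsilon_i$ on the $i$th eigenspace of the compression of $\varOmega$ to $\mathcal V$. That map depends only on $\mathcal V$, so Haar measure is preserved.
\end{proof}

Averaging over sign changes in the eigenbasis of $\varSigma$ is a standard device; see, for example, \cite{FWWZ}. Here the basis is random and depends on $J$.

\subsection{The extreme eigenvalues given the frame}

\begin{lemma}\label{lem:kappa}
If $s\le\varSigma\le\tau$ for scalars $0<s\le\tau$, then
\[
\E(\kappa_{1p}\mid H)\ge\bar\kappa:=\frac{\tau+\eta s}{\tau-\eta s}.
\]
\end{lemma}

\begin{proof}
For $n<p$ both sides equal one, so let $n\ge p$. We use the FKG inequality \cite{KR}: under a density $u$ with $u(x\vee y)u(x\wedge y)\ge u(x)u(y)$, coordinatewise nondecreasing functions have nonnegative covariance. Its use for Wishart roots is due to \cite{DH,PO}. Each factor $(\lambda_i-\lambda_j)_+$ satisfies the condition. So does the conditional density of $\lambda$ given $H$, for any covariance matrix.

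Let $\lambda^0$ have the law of $\lambda$ under $\varSigma=I_p$. Since $h_c\T\varOmega h_c\ge1/\tau$, the conditional law of $\lambda$ has a bounded nonincreasing density with respect to the law of $\tau\lambda^0$. Thus $\E(\log\lambda_1\mid H)\le\E\log(\tau\lambda_1^0)$. Since $h_c\T\varOmega h_c\le1/s$, the law of $s\lambda^0$ has a bounded nonincreasing density with respect to the conditional law. Thus $\E(\log\lambda_p\mid H)\ge\E\log(s\lambda_p^0)$. By \eqref{eq:eta},
\[
\E\{\log(\lambda_1/\lambda_p)\mid H\}\le\log\{\tau/(\eta s)\}.
\]
Finally, $\kappa_{1p}=\coth\{\frac12\log(\lambda_1/\lambda_p)\}$, and $\coth$ is convex and decreasing on $(0,\infty)$. Jensen's inequality completes the proof.
\end{proof}

\subsection{The reflection inequality}

Let $J$ be $\{1,\dots,k\}$ or $\{k+1,\dots,p\}$. Call $\varGamma$ a \emph{weight} if it is a bounded measurable matrix function of $\varOmega_J$ that acts as a nonnegative scalar on each eigenspace of $\varOmega_J$. For $c\notin J$ put $K_c=\diag(\kappa_{cj})_{j\in J}$, and for a symmetric matrix $Q$ define
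\[
M(Q)=-\sum_{c\notin J}h_c\T\varOmega H_J\,\varGamma K_c\,H_J\T Qh_c,\qquad
M_0(Q)=-\sum_{c\notin J}h_c\T\varOmega H_J\,\varGamma\,H_J\T Qh_c .
\]

\begin{lemma}[Reflection inequality]\label{lem:key}
Let $s\le\varSigma\le\tau$, let $\varGamma$ be a weight, and let $Q$ be a nonincreasing function of $\varOmega$. Then $M_0(Q)\ge0$ and
\[
\E M(Q)\ge\bar\kappa\,\E M_0(Q).
\]
If moreover $\varOmega Q=\omega Q$ for a scalar $\omega$, then $M_0(Q)=\tr\{\varGamma(\varOmega_J-\omega)H_J\T QH_J\}$.
\end{lemma}

\begin{proof}
The matrix $H_J\varGamma H_J\T$ is a sum of terms $yy\T$, where $y$ is an eigenvector of the compression of $\varOmega$ to the span of $H_J$. By Lemma~\ref{lem:sign}, a term with eigenvalue $\beta$ contributes $y\T(\beta-\varOmega)Qy\ge0$ to $M_0(Q)$. This proves both statements about $M_0$.

Apply Lemma~\ref{lem:refl} with the set $J$. The reflection fixes $\varGamma$, $K_c$ and $h_c$ for $c\notin J$, and $R$ commutes with $\varGamma$. Its effect on $M(Q)$ is therefore to replace $K_c$ by $RK_cR$. Averaging over the signs, we may replace $K_c$ in $\E M(Q)$ by $\widetilde K_c=\sum_iE_iK_cE_i$. This matrix commutes with $\varGamma$ and satisfies $\widetilde K_c\ge\kappa_{1p}$. Hence
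\[
N_c=\varGamma(\widetilde K_c-\kappa_{1p})
\]
is symmetric and positive semidefinite, it is a function of $(\lambda,\varOmega_J)$, and
\begin{equation}\label{eq:rest}
\E M(Q)-\E\{\kappa_{1p}M_0(Q)\}=-\sum_{c\notin J}\E\bigl(h_c\T\varOmega H_JN_cH_J\T Qh_c\bigr).
\end{equation}

Fix $c\notin J$ and apply Lemma~\ref{lem:refl} again, now with the set $I$ of all indices other than $c$. Because $\varOmega_J$ is a principal submatrix of $\varOmega_I$, this reflection fixes $N_c$ as well as $h_c$. It replaces $H_J$ by $\sum_i\varepsilon_iG_iH_J$, where the $G_i$ project onto the eigenspaces of the compression of $\varOmega$ to $h_c^\perp$. Averaging over the signs replaces $H_JN_cH_J\T$ by $\sum_iG_iH_JN_cH_J\T G_i$. This is a sum of terms $yy\T$ with $y$ an eigenvector of that compression. For each of them, Lemma~\ref{lem:sign} with $\varPi=h_ch_c\T$ gives
\[
h_c\T\varOmega yy\T Qh_c=y\T\varOmega\,h_ch_c\T\,Qy\le0 .
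\]
So \eqref{eq:rest} is nonnegative. Since $M_0(Q)$ is a nonnegative function of $H$, Lemma~\ref{lem:kappa} yields $\E\{\kappa_{1p}M_0(Q)\}\ge\bar\kappa\,\E M_0(Q)$.
\end{proof}

\section{Comparison with the Two-Level Model}\label{sec:main}

Fix $\varSigma\in\mathscr C_\rho$. Rotation and scaling do not affect the law of the angles. We may therefore take $\varSigma=\diag(\sigma_1,\dots,\sigma_p)$ with $\sigma_k\ge\rho$ and $\sigma_{k+1}\le1$.

\subsection{The interpolating path}

For a ceiling $\tau=\tau(t)$ and a floor $s=s(t)$, $0\le t\le1$, let $\varSigma_t$ be the diagonal matrix with entries
\[
\min(\sigma_i,\tau)\quad(i\le k),\qquad \max(\sigma_j,s)\quad(j>k).
\]
The pair $(\tau,s)$ starts at $(\rho,1)$ and moves along at most two line segments. On the first, $s$ decreases to $\sigma_p$ while $\tau=\rho+\eta(1-s)$. On the second, $s=\sigma_p$ and $\tau$ increases until $\tau\ge\sigma_1$. Thus $\varSigma_0$ is the two-level model, $\varSigma_1=\varSigma$, and $s\le\varSigma_t\le\tau$. The speeds have been chosen so that
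\begin{equation}\label{eq:balance}
\tau+\eta s\ge\rho+\eta,\qquad\text{with equality while $s$ is moving.}
\end{equation}
At every time, $\varOmega=\varSigma_t^{-1}$ has the block form required in Lemma~\ref{lem:major}.

Let $Q_+$ project onto the coordinates $i\le k$ with $\sigma_i>\tau$, and let $Q_-$ project onto the coordinates $j>k$ with $\sigma_j<s$. Outside a finite set of times,
\[
Q:=\dot\varSigma_t\varSigma_t^{-1}=c_+Q_+-c_-Q_-,\qquad c_+=\dot\tau/\tau\ge0,\quad c_-=-\dot s/s\ge0 .
\]
At such times $c_+Q_+$ is a nonnegative multiple of the eigenprojector of $\varOmega$ for its smallest eigenvalue. Likewise $c_-Q_-$ is a nonnegative multiple of the one for its largest. Hence $c_+Q_+$ and $-c_-Q_-$ are nonincreasing functions of $\varOmega$. Also $\varOmega Q_+=Q_+/\tau$ and $\varOmega Q_-=Q_-/s$.

\subsection{Differentiation along the path}

Let $Z$ be an $n\times p$ standard normal matrix. Let $\widehat P_t$ be the top $k$ projector of $S_t=\varSigma_t^{1/2}Z\T Z\varSigma_t^{1/2}$.

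\begin{lemma}\label{lem:diff}
Almost surely $\widehat P_t$ is continuous and piecewise $C^1$, with derivative
\begin{equation}\label{eq:Pdot}
\dot P=\frac12\sum_{a\le k<b}\kappa_{ab}\,(h_a\T Qh_b)(h_ah_b\T+h_bh_a\T).
\end{equation}
Let $\varPhi(t,P)$ be continuous, and $C^1$ over each smooth piece of the path. Then $\E\varPhi(t,\widehat P_t)$ is absolutely continuous and may be differentiated under the expectation.
\end{lemma}

\begin{proof}
The $n\times p$ matrices $X$ with $\lambda_k=\lambda_{k+1}$ have a repeated positive singular value or have rank less than $k$. They form a finite union of submanifolds of codimension at least two. As $t$ ranges over $[0,1]$, their images $X\varSigma_t^{-1/2}$ fill a null set. So almost surely $\lambda_k(S_t)>\lambda_{k+1}(S_t)$ for all $t$. Since $\dot S_t=(QS_t+S_tQ)/2$, first-order perturbation theory gives \eqref{eq:Pdot}. The derivative of $\varPhi(t,\widehat P_t)$ is bounded by a constant multiple of $\kappa_{k,k+1}$, whose expectation is bounded in $t$. Fubini's theorem gives the last claim.
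\end{proof}

Write $H=(U,V)$, where $U$ has $k$ columns. The equations $\dot U=\dot PU$ and $\dot V=-\dot PV$ transport orthonormal bases of the range and kernel of $\widehat P_t$. For $A=U\T\varOmega U$ and $B=V\T\varOmega V$, formula \eqref{eq:Pdot} then gives
\begin{align}
\tr(\varGamma\dot B)&=\tr(\varGamma V\T\dot\varOmega V)+M(Q),&&J=\{k+1,\dots,p\},\label{eq:Bdot}\\
\tr(\varGamma\dot A)&=\tr(\varGamma U\T\dot\varOmega U)-M(Q),&&J=\{1,\dots,k\}.\label{eq:Adot}
\end{align}

Suppose that $\varPhi=\varPsi(t,B)$, where $\varPsi$ is a symmetric, nondecreasing $C^1$ function of the eigenvalues $\beta_1,\dots,\beta_m$ of $B$. By \cite{Lew}, $\varPsi$ is $C^1$ in $B$, and its gradient $\varGamma$ acts as $\partial\varPsi/\partial\beta_j$ on the eigenspace of $\beta_j$. So $\varGamma$ is a weight. We substitute $\dot\varOmega=-\varOmega Q$ in \eqref{eq:Bdot} and apply Lemma~\ref{lem:key} separately to $c_+Q_+$ and $-c_-Q_-$. For almost every $t$ this gives
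\begin{equation}\label{eq:drift}
\frac{d}{dt}\E\varPhi\ge\E\Bigl[\partial_t\varPsi+c_+\tr\{\varGamma u_+(B)V\T Q_+V\}+c_-\tr\{\varGamma u_-(B)V\T Q_-V\}\Bigr],
\end{equation}
where
\[
u_+(\beta)=\bar\kappa\Bigl(\beta-\frac1\tau\Bigr)-\frac1\tau=\bar\kappa\Bigl(\beta-\frac2{\tau+\eta s}\Bigr),\qquad
u_-(\beta)=\frac{1+\bar\kappa(1-s\beta)}{s}.
\]

\subsection{The comparison theorem}

Put
\[
\gamma=(\rho-1)\frac{\rho+\eta}{\rho-\eta}.
\]
We call $\theta_*\in(0,\pi/2)$ \emph{admissible} for the loss $f$ if
\begin{equation}\label{eq:adm}
\gamma\cos^2\theta_*\ge1\qquad\text{and}\qquad
w(\theta)\Bigl(1+\frac\gamma\rho\sin^2\theta\Bigr)\ge1\quad\text{for }0\le\theta\le\theta_* .
\end{equation}

\begin{theorem}[The two-level model is least favourable]\label{thm:main}
Let $1\le k<p$, $n\ge k$ and $\rho>1$, and let $\theta_*$ be admissible for $f$. For every $\varSigma\in\mathscr C_\rho$ and every $x\ge0$,
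\begin{equation}\label{eq:main}
{\Pr}_\varSigma\{\varDelta_f\le x\}\ge{\Pr}_\rho\{\varDelta_f\le x,\ \theta_k\le\theta_*\}.
\end{equation}
In particular, for $x\le f(\theta_*)$,
\begin{equation}\label{eq:exact}
\min_{\varSigma\in\mathscr C_\rho}{\Pr}_\varSigma\{\varDelta_f\le x\}={\Pr}_\rho\{\varDelta_f\le x\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta_*=\mu+g\cos^2\theta_*$. The first condition in \eqref{eq:adm} is equivalent to
\begin{equation}\label{eq:beta}
\beta_*\ge\frac2{\rho+\eta}.
\end{equation}
Fix $\epsilon>0$ and two $C^1$ functions with values in $[0,1]$. The function $\chi$ is nonincreasing, equals one on $(-\infty,x]$ and vanishes on $[x+\epsilon,\infty)$. The function $\zeta$ is nondecreasing, vanishes on $(-\infty,\beta_*]$ and equals one on $[\beta_*+\epsilon,\infty)$. With $F$ as in \eqref{eq:F}, set
\[
\varPsi(t,B)=\chi(F)\prod_{j=1}^m\zeta(\beta_j),
\]
understood as zero unless $B>\beta_*$. Since $\beta_*>\mu$, this is a $C^1$ function of the $\beta_j$, nondecreasing in each. We show that the integrand in \eqref{eq:drift} is nonnegative.

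All derivatives of $\varPsi$ vanish unless $B>\beta_*$, which we now assume. With $\xi=-\chi'(F)\prod_j\zeta(\beta_j)\ge0$, we have
\begin{equation}\label{eq:grad}
\varGamma\ge\xi\,\phi'(B),\qquad
\partial_t\varPsi=-\xi\,\frac{d}{dt}\tr\phi(\varOmega_2)=-\frac{c_-\xi}{s}\,\frac{\tr Q_-}{1/s-\mu}.
\end{equation}

\emph{The ceiling.} By \eqref{eq:balance} and \eqref{eq:beta}, $B\ge2/(\tau+\eta s)$. So $u_+(B)\ge0$. As $\varGamma$ commutes with $u_+(B)$, the term containing $c_+$ is nonnegative.

\emph{The floor.} Suppose that $c_->0$. We claim that
\begin{equation}\label{eq:claim}
(\beta-\mu)\phi'(\beta)\{1+\bar\kappa(1-s\beta)\}\ge1\qquad(\beta_*\le\beta\le1/s).
\end{equation}
For $\beta\ge1$ this follows from \eqref{eq:phi}. Otherwise write $\beta=\mu+g\cos^2\theta$ with $\theta\le\theta_*$. Equality holds in \eqref{eq:balance}, so
\[
\bar\kappa(1-s\beta)=\frac{1-s\beta}{1-2\eta s/(\rho+\eta)} .
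\]
The right side is nonincreasing in $s\in(0,1]$, because $\beta\ge2\eta/(\rho+\eta)$ by \eqref{eq:beta}. It is therefore at least its value at $s=1$, which is
\[
\frac{\rho+\eta}{\rho-\eta}\,g\sin^2\theta=\frac\gamma\rho\sin^2\theta .
\]
Now \eqref{eq:claim} follows from \eqref{eq:phi} and the second condition in \eqref{eq:adm}.

Since $B\le1/s$, we have $u_-(B)\ge0$. The matrices $\varGamma$, $\phi'(B)$ and $u_-(B)$ commute, so \eqref{eq:grad} and \eqref{eq:claim} give
\[
\varGamma u_-(B)\ge\frac\xi s\,(B-\mu)^{-1}.
\]
Regard $Q_-$ as a matrix on the last $m$ coordinates, so that $V\T Q_-V=C\T Q_-C$. By \eqref{eq:C},
\[
\tr\{\varGamma u_-(B)V\T Q_-V\}\ge\frac\xi s\tr\{C(B-\mu)^{-1}C\T Q_-\}\ge\frac\xi s\,\frac{\tr Q_-}{1/s-\mu}.
\]
By \eqref{eq:grad}, the term containing $c_-$ is thus at least $-\partial_t\varPsi$.

It follows that $\E\varPhi(t,\widehat P_t)$ is nondecreasing. Applying Lemma~\ref{lem:major} at both ends of the path, we obtain
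\[
{\Pr}_\rho\{\varDelta_f\le x,\ \mu+g\cos^2\theta_k\ge\beta_*+\epsilon\}
\le\E\varPhi(0,\widehat P_0)\le\E\varPhi(1,\widehat P_1)
\le{\Pr}_\varSigma\{\varDelta_f\le x+\epsilon\}.
\]
Let $\epsilon\downarrow0$. By \eqref{eq:joint}, $\widehat P$ has a density on $\mathbb G(p,k)$, so $\theta_k=\theta_*$ has probability zero. This proves \eqref{eq:main}. If $x\le f(\theta_*)$, then $\varDelta_f\le x$ implies $\theta_k\le\theta_*$. As the two-level model belongs to $\mathscr C_\rho$, we get \eqref{eq:exact}.
\end{proof}

\subsection{Covariance matrices with one scalar block}

More can be said when one end of the spectrum does not move. The case $\sigma_{k+1}=\sigma_p$ is the spiked model with $k$ spikes of arbitrary sizes.

\begin{theorem}[One scalar block]\label{thm:spiked}
Let $1\le k<p$, $n\ge k$, $\rho>1$ and $\varSigma\in\mathscr C_\rho$. Put $D=\prod_i\cos^2\theta_i$.
\begin{enumerate}
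\item[(a)] If $\sigma_1=\sigma_k$ or $\sigma_{k+1}=\sigma_p$, then $\Pr_\varSigma\{D\ge v\}\ge\Pr_\rho\{D\ge v\}$ for every $v$.
\item[(b)] If $\sigma_{k+1}=\sigma_p$ and $\theta_*\in(0,\pi/2)$ satisfies $\gamma\cos^2\theta_*\ge1$, then $\Pr_\varSigma\{\theta_k\le\theta_*\}\ge\Pr_\rho\{\theta_k\le\theta_*\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\sigma_1=\sigma_k$, scale so that $\sigma_k=\rho$. Then $Q_+=0$ along the path. For $w=1$, inequality \eqref{eq:claim} holds for all $\beta\in(\mu,1/s]$. So the proof of Theorem~\ref{thm:main} applies to $\varDelta_f=-\log D$ with any $\theta_*<\pi/2$, and we let $\theta_*\uparrow\pi/2$.

If $\sigma_{k+1}=\sigma_p$, scale so that $\sigma_p=1$. Then $Q_-=0$ and $\varOmega_2=I_m$, and at every time
\[
D=\det(U\T P_*U)=\frac{\det(I_k-A)}{\det(I_k-\varOmega_1)} .
\]
Let $\chi$ be nondecreasing and $C^1$. Since $\chi(D)$ is a function of $\widehat P_t$ alone, we may differentiate it with $\varOmega$ frozen at its current value. Its gradient in $A$ is $-\varGamma$, where $\varGamma=\chi'(D)\operatorname{adj}(I_k-A)/\det(I_k-\varOmega_1)$. This is a weight, because $A\le I_k$. By \eqref{eq:Adot} with $\dot\varOmega=0$ and Lemma~\ref{lem:key},
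\[
\frac d{dt}\E\chi(D)=\E M(Q)\ge0 .
\]
This completes (a).

For (b), take $\varPsi=\prod_j\zeta(\beta_j)$ with $\zeta$ as before. Only the ceiling term remains in \eqref{eq:drift}, and it is nonnegative by \eqref{eq:beta}. By \eqref{eq:C}, $B\le\mu+gC\T C$, with equality at $t=0$. Hence $B>\beta_*$ implies $\theta_k<\theta_*$, and letting $\epsilon\downarrow0$ gives (b).
\end{proof}

\section{Explicit Evaluation of the Admissible Radius}\label{sec:explicit}

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] For the Fubini--Study loss, $\theta_*$ is admissible if and only if $\cos^2\theta_*\ge1/\gamma$. Moreover $\gamma\ge\rho-1$.
\item[(b)] For the chordal loss, $\theta_*$ is admissible if and only if $\sin^2\theta_*\le x_*$, with $x_*$ as in \eqref{eq:xstar}.
\item[(c)] If $w(\theta)\ge\cos\theta$ and $\rho+2\eta\ge3$, then $\pi/6$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
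Part (a) is immediate. For $w=\cos^2\theta$, the second condition in \eqref{eq:adm} reads $\gamma\cos^2\theta_*\ge\rho$. It implies the first, and $1-\rho/\gamma=x_*$.

In (c) we have $\rho-\eta\le\frac32(\rho-1)$ and $\rho+\eta\ge2$. Thus $\gamma\ge\frac23(\rho+\eta)\ge\max(\frac43,\frac23\rho)$, which gives the first condition. For $z=\cos\theta\ge\sqrt3/2$ we have $z(1+z)>3/2$, so
\[
z\{1+\tfrac23(1-z^2)\}-1=(1-z)\{\tfrac23z(1+z)-1\}\ge0 .
\]
This gives the second.
\end{proof}

\begin{lemma}\label{lem:eta}
There is an absolute constant $C_0$ such that $1-\eta\le C_0\sqrt{p/n}$.
\end{lemma}

\begin{proof}
We may assume $n\ge16p$. Let $z_1$ and $z_p$ be the extreme singular values of $Z/\sqrt n$. By \cite[Theorem II.13]{DS}, $\E z_1\le1+\sqrt{p/n}$ and $\Pr\{z_p<1-\sqrt{p/n}-u\}\le e^{-nu^2/2}$ for $u>0$. Hence
\[
\E(1-z_p)_+\le\sqrt{p/n}+\sqrt{\pi/(2n)},\qquad \Pr\{z_p<1/2\}\le e^{-n/32}.
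\]
Also $\E z_p^{-2}\le n\,\E\tr(Z\T Z)^{-1}=np/(n-p-1)\le2p$. Now use
\[
-\log z_p\le2(1-z_p)_++z_p^{-1}\mathbf 1\{z_p<1/2\}
\]
and the Cauchy--Schwarz inequality. They give $1-\eta\le-\log\eta=2\E\log(z_1/z_p)\le C_0\sqrt{p/n}$.
\end{proof}

\begin{theorem}[A universal radius]\label{thm:universal}
There are absolute constants $x_0,c,C_1,C_2>0$ with the following properties. Let $1\le k<p$, $n\ge k$ and $\rho>1$, and let $f$ be a loss with $w(\theta)\ge\cos\theta$.
\begin{enumerate}
\item[(a)] If $\rho\ge3$ or $n(\rho-1)^2\ge C_1p$, then \eqref{eq:exact} holds for all $x\le f(\pi/6)$.
\item[(b)] In all cases, \eqref{eq:exact} holds for every $x\le x_0$ with $\Pr_\rho\{\varDelta_f\le x\}\ge1/2$.
\item[(c)] If $ng^2\ge C_2(k+p/\rho)$, then for every $x$ the two sides of \eqref{eq:exact} differ by at most $e^{-cng^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $C_1=4C_0^2$. By Lemma~\ref{lem:eta}, either hypothesis gives $\rho+2\eta\ge3$. Apply Lemma~\ref{lem:adm}(c) and Theorem~\ref{thm:main}.

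(b) Since $w(\theta)\ge\cos^2\theta$, we have $f(\theta)\ge\sin^2\theta$, and so $f(\pi/6)\ge1/4$. We shall take $x_0<1/4$. By (a), it suffices to show that $n(\rho-1)^2<C_1p$ forces $\Pr_\rho(\mathcal E)<1/2$, where $\mathcal E=\{\varDelta_f\le x_0\}$.

Put $k_0=\min(k,m)$ and $m_0=\max(k,m)$. Let $\Pr_1$ denote an isotropic model, under which $\widehat P$ is uniform. On $\mathcal E$ we have $D\ge1-\sum\sin^2\theta_i\ge1-x_0$. Under $\Pr_1$, the variable $D$ has Wilks' distribution \cite[Section 10.5]{Mui}: it is a product of independent $\mathrm{Beta}(i/2,m_0/2)$ variables, $1\le i\le k_0$. Each factor exceeds $1-x_0$ with probability at most $\Pr\{(1-x_0)Y_1\le x_0Y_2\}$, where $Y_1,Y_2$ are independent $\chi^2_{m_0}$ variables. By Chernoff's bound, this is at most $\{4x_0(1-x_0)\}^{m_0/2}$. Therefore
\[
{\Pr}_1(\mathcal E)\le(4x_0)^{km/2}.
\]
The Kullback--Leibler divergences of the two-level sample from samples with covariance $I_p$ and $\rho I_p$ are $\frac12nk(\rho-1-\log\rho)$ and $\frac12nm(\log\rho-1+1/\rho)$. The smaller one, say $\mathcal K$, satisfies
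\[
\mathcal K\le nk_0(\rho-1)^2/4\le C_1km/2 .
\]
The data processing inequality gives $\Pr_\rho(\mathcal E)\log\{1/\Pr_1(\mathcal E)\}\le\mathcal K+\log2$. Hence $\Pr_\rho(\mathcal E)\le(C_1+2)/\log\{1/(4x_0)\}$, which is below $1/2$ for a small absolute $x_0$.

(c) If $C_2\ge3C_1$, then one of the hypotheses of (a) holds. By \eqref{eq:main}, the difference is at most $\Pr_\rho\{\theta_k>\pi/6\}$. In the two-level model, the Davis--Kahan inequality \cite{DK} gives $\sin\theta_k\le2\|S/n-\varSigma\|/(g\rho)$. By \cite{KL}, there is an absolute $C_3$ such that, for $u\ge1$ and with probability at least $1-e^{-u}$,
\[
\|S/n-\varSigma\|\le C_3\|\varSigma\|\max(\delta,\delta^2),\qquad
\delta^2=\frac{\max(\tr\varSigma/\|\varSigma\|,\,u)}n .
\]
Here $\|\varSigma\|=\rho$ and $\tr\varSigma/\|\varSigma\|\le k+p/\rho$. Take $u=cng^2$ with $c=\min\{1,(4C_3)^{-2}\}$, and take $C_2\ge1/c$. Then $u\ge1$ and $\delta=g\sqrt c$, so $\sin\theta_k\le1/2$ on this event.
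\end{proof}

\section{Exact Principal Subspace Inference with Unknown Spectrum}\label{sec:inf}

For $0<\alpha<1$, let $x_\alpha$ be the smallest $x$ with $\Pr_\rho\{\varDelta_f\le x\}\ge1-\alpha$. For $x\ge0$ put
\[
\mathcal R(x)=\{P\in\mathbb G(p,k):\ \varDelta_f(\widehat P,P)\le x\}.
\]

\begin{corollary}[Exact size and coverage over $\mathscr C_\rho$]\label{cor:inf}
Let $\theta_*$ be admissible for $f$.
\begin{enumerate}
\item[(a)] If $x_\alpha\le f(\theta_*)$, then
\[
\min_{\varSigma\in\mathscr C_\rho}{\Pr}_\varSigma\{P_*\in\mathcal R(x_\alpha)\}=1-\alpha ,
\]
and no smaller $x$ attains this coverage. The test that rejects when $\varDelta_f(\widehat P,P_0)>x_\alpha$ has size exactly $\alpha$ for the composite hypothesis $\{\varSigma\in\mathscr C_\rho,\ P_*=P_0\}$.
\item[(b)] For any $x$ with $\Pr_\rho\{\varDelta_f\le x,\ \theta_k\le\theta_*\}\ge1-\alpha$, the region $\mathcal R(x)$ has coverage at least $1-\alpha$ throughout $\mathscr C_\rho$.
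\end{enumerate}
\end{corollary}

\begin{proof}
The nonzero principal angles have a joint density and $f$ is strictly increasing. Hence $\Pr_\rho\{\varDelta_f\le x_\alpha\}=1-\alpha$. The two parts now follow from \eqref{eq:exact} and \eqref{eq:main}.
\end{proof}

The hypotheses involve only $f,n,p,k,\rho$ and $\alpha$, so they can be checked before the data are seen. The only information needed about $\varSigma$ is the lower bound $\rho$. For $n\ge p$, the probabilities are integrals of the Grassmann density of \cite{SW}.

For the chordal loss, $c_{n,\rho}(\alpha)=2nx_\alpha$, and Lemma~\ref{lem:adm}(b) turns the hypothesis of (a) into \eqref{eq:xstar}. As $n\to\infty$ with $p,k,\rho,\alpha$ fixed, $x_\alpha\to0$ by consistency, while $x_*\to1/(\rho+1)$ by Lemma~\ref{lem:eta}. The test of \cite{SW} is therefore exact over $\mathscr C_\rho$ beyond a sample size that does not depend on $\varSigma$. The other three distances need no large sample, and they allow $n<p$. For instance, at the value $\rho=4$ used in the experiments of \cite{SW}, Lemma~\ref{lem:adm}(a) covers every region $\{\prod\cos^2\theta_i\ge v\}$ with $v\ge1/3$, for all $n,p$ and $k$.

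Three cases remain open over the whole of $\mathscr C_\rho$: radii beyond the admissible range, the chordal distance when $x_*\le0$, and the largest principal angle.

\appendix
\section{A Wider Eigengap Can Raise a Tail Probability}\label{app}

Let $p=4$, $k=2$ and $\varSigma(r)=\diag(4r,r,1,1/4)$ for $r>1$. Increasing $r$ widens the eigengap and leaves the ratios within each block fixed. We show that there are $r\in(1,2)$ and $x>0$ such that, for all large $n$,
\begin{equation}\label{eq:counter}
{\Pr}_{\varSigma(2)}\{\theta_1>x/\sqrt n\}>{\Pr}_{\varSigma(r)}\{\theta_1>x/\sqrt n\}.
\end{equation}

By \cite{And}, the off-diagonal block of $\sqrt n\,\widehat P$ converges in law to a matrix $G=(G_{ij})_{i\le2<j}$ of independent centred normal variables with variances $\sigma_i\sigma_j/(\sigma_i-\sigma_j)^2$. Hence $\sqrt n\,\theta_1$ converges in law to the smallest singular value $Y_r=|\det G|/\|G\|$, which has a continuous distribution.

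As $r\downarrow1$, only the variance of $G_{23}$ diverges. So $Y_r$ converges in law to the modulus of a centred normal variable with the limiting variance $16/225$ of $G_{14}$. Therefore
\[
\lim_{r\downarrow1}\Pr\{Y_r>x\}\le e^{-225x^2/32}.
\]
For $r=2$, the entries $G_{13}$ and $G_{24}$ have variance $8/49$. If both exceed $x+1$ and the other two entries are at most one in modulus, then $Y_2>x$. Thus
\[
\Pr\{Y_2>x\}\ge\exp\{-(49/8+o(1))x^2\}\qquad(x\to\infty).
\]
Since $49/8<225/32$, choosing first $x$ large and then $r$ close to one gives \eqref{eq:counter}.

\end{document}
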